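# Forwarding Loops Can Make Link-State Routing Polynomially More Robust to Unknown Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—The link-state protocol PEFT spreads traffic over all paths, including paths with cycles. This paper asks whether those cycles are useful, and finds that they are once the traffic matrix is unknown. We consider $N$-node networks with symmetric capacities, in which each next hop is drawn afresh from a distribution that depends only on the router and the destination. Performance is the worst-case ratio of maximum link utilization to its optimum. Without loops, a ratio of $N-1$ is known to be unavoidable on some networks, even with one destination. For one destination, we compute in polynomial time PEFT weights with ratio $O(\sqrt{N\log N})$. No forwarding rule of this kind can guarantee less than $(\sqrt N-1)/2$. For all destinations together, we obtain $O((N\log N)^{3/4})$ on networks with $O(N)$ links and polynomially bounded capacities, using splitting ratios computed separately for different destinations. On the complete graph with equal capacities, a single set of PEFT weights attains the optimal order $\sqrt N$ for all destinations.

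**Keywords:** Link-state routing, traffic engineering, oblivious routing, PEFT, forwarding loops, Markov chains.

## I. INTRODUCTION

Link-state routing is usually designed under two restrictions. One is *hop-by-hop forwarding*: a router handles a packet according to its destination alone. The other is *loop freedom*: a packet never returns to a router it has left. Penalizing Exponential Flow-splitting (PEFT), due to Xu, Chiang and Rexford [1], keeps the first restriction and drops the second, because cyclic paths make its splitting ratios easy to compute. The cycles play no part in its optimality. For a known traffic matrix, some optimal flow is acyclic toward each destination, and the experiments in [1] use a loop-free variant, Downward PEFT.

When the traffic matrix is unknown, one routing must serve every matrix that the network could carry. The worst link utilization that results is called the *oblivious ratio*. Chiesa, Rétvári and Schapira [2] initiated the study of this ratio for destination-based forwarding, with loop freedom built into their definition. They gave a sparse network with a single destination on which the ratio is at least $N-1$. This bound covers OSPF, DEFT [3], Downward PEFT and every other loop-free hop-by-hop protocol, but it does not cover PEFT. *Can the loops that PEFT permits protect a network against unknown traffic?*

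We show that they can, in networks with symmetric capacities. For a single destination, the right loops reduce the worst-case ratio to $O(\sqrt{N\log N})$. This is optimal among all hop-by-hop routings up to a factor $O(\sqrt{\log N})$. For traffic among all pairs, loops give a sublinear ratio on sparse networks with polynomially bounded capacities, and on regular expanders. Table I summarizes the comparison. The best ratio for all pairs on general networks remains open.

**TABLE I.** Worst-case oblivious ratio of hop-by-hop forwarding with symmetric capacities. The last two columns are new.

| Networks and traffic | Loop-free, at least | With loops, at most | With loops, at least |
|---|---|---|---|
| Any network, one destination | $N-1$ [2] | $O(\sqrt{N\log N})$, by PEFT | $(\sqrt N-1)/2$ |
| $O(N)$ links, polynomial capacities, all pairs | $N-1$ [2] | $O((N\log N)^{3/4})$ | $(\sqrt N-1)/2$ |
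| Complete graph, equal capacities, all pairs | $N-1$ | $24\sqrt N$, by PEFT | $\sqrt{N-1}$ |

Much smaller ratios are possible if routers may use more than the destination. Räcke [4] achieved the optimal order $O(\log N)$ with a distribution of paths for each source-destination pair. Goranci, Henzinger, Räcke and Sricharan [5] recently matched it with a single electrical routing, whose splitting ratios also depend on the source. Compact oblivious routing [6] keeps tables small but carries routing information in packet headers. The random-walk scheme of Schapira and Shahaf [7] builds on Valiant's routing through intermediate nodes [8]. In our model a packet carries only its destination, and we know of no earlier sublinear guarantee for arbitrary capacitated networks, even with one destination.

The proof rests on a *square-root law*. Suppose splitting ratios are tuned to one flow, and the packets of that flow reach each router after at most $H$ hops on average. The same ratios then carry any other demand that fits within the link loads of that flow, with an overload of about $\sqrt H$. We therefore tune PEFT to a fictitious flow that is padded with loops until every feasible demand fits inside it. A small drift toward the destination keeps $H=O(N)$.

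Several tools are borrowed. Level sets of a potential were used to analyze electrical routing in [9], [10]. Truncating a potential in order to bound its gradient goes back at least to Boccardo and Gallouët [11], and related square-root estimates for random walks appear in [12]. We also use the sparse certificates of Nagamochi and Ibaraki [13] and a forest decomposition in the style of Madry [14].

Sec. II defines the problem, and Sec. III proves the square-root law. Sec. IV computes link weights for one destination, and Sec. V treats all destinations. Lower bounds follow in Sec. VI and open questions in Sec. VII. Three proofs are deferred to the Appendices.

## II. BACKGROUND ON OBLIVIOUS TRAFFIC ENGINEERING

### A. Definitions

A *network* is a connected graph on a set $\mathbb V$ of $N\ge2$ nodes, with $E$ directed links and symmetric positive integer capacities $c_{u,v}=c_{v,u}$. Let $U$ be the ratio of the largest capacity to the smallest. For a set $S$ of nodes, $c(\partial S)$ is the total capacity of the links leaving $S$. We write $\mathrm{vol}_c(u)=\sum_v c_{u,v}$ and $\mathrm{vol}_c(S)=\sum_{u\in S}\mathrm{vol}_c(u)$. The symbol $\log$ denotes the base-2 logarithm.

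A *hop-by-hop routing* specifies splitting ratios $P^t(u,v)$ for each destination $t$. Each time a packet for $t$ is at $u\ne t$, it takes link $(u,v)$ with probability $P^t(u,v)$, independently of its past. Every packet must reach its destination with probability one. The routing is *loop-free* if, for each $t$, the links with $P^t>0$ form an acyclic graph.

Under a traffic matrix $D$, the *load* of a link is the sum over pairs $(s,t)$ of $D(s,t)$ times the expected number of times that an $s$–$t$ packet crosses the link. Every repeated crossing is counted. The matrix is *feasible* if some multi-commodity flow carries it within the capacities. The oblivious ratio is
$$\alpha=\max_{D\text{ feasible}}\ \max_{e}\ \frac{\mathrm{load}_e(D)}{c_e}.$$
We write $\alpha_t$ when $D$ is restricted to the single destination $t$. Such a matrix is a vector $d\ge0$ on $\mathbb V\setminus\{t\}$, with total $|d|$. By the max-flow min-cut theorem, it is feasible exactly when
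$$d(S)\le c(\partial S)\qquad\text{for all }S\subseteq\mathbb V\setminus\{t\}.\tag{1}$$

### B. PEFT with Cyclic Paths

Given link weights $w$, PEFT chooses a path from $s$ to $t$ with probability proportional to $e^{-p}$, where $p$ is the sum of the weights along the path. A path may repeat nodes, and it ends when it first reaches $t$. This is a hop-by-hop routing [1, Proposition 1].

For one destination the converse also holds. Given $P^t$, set
$$w_{u,v}=-\ln P^t(u,v).\tag{2}$$
Then $e^{-p}$ is exactly the probability of the path under $P^t$, so PEFT reproduces $P^t$.

We allow weights in $[0,\infty]$. Replacing $w$ by $\min\{w,1/\epsilon\}+\epsilon$ makes them positive and finite, and changes the ratio by an amount that vanishes with $\epsilon$. Indeed, $P^t$ restricted to $\mathbb V\setminus\{t\}$ has spectral radius below one, so the expected crossing numbers are continuous in $e^{-w}$ near $P^t$.

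The problem studied here can now be stated.

**Oblivious Traffic Engineering with Hop-by-Hop Forwarding:** *Given only the network, how small can $\alpha_t$ and $\alpha$ be made when loops are allowed, and can the routing be computed efficiently?*

## III. THEORETICAL FOUNDATION: A SQUARE-ROOT LAW

This section fixes a destination $t$ and examines how splitting ratios tuned to one flow behave under a different demand.

### A. The Age of a Flow

Let $f\ge0$ be a flow to $t$, possibly with cycles, with no flow leaving $t$. For $u\ne t$, denote its throughput and its own demand by
$$x_u=\sum_y f_{u,y},\qquad r_u=x_u-\sum_y f_{y,u}\ \ge0 .$$
Assume that every node can reach $t$ along links with positive flow. The ratios $P^t(u,y)=f_{u,y}/x_u$ are said to be *tuned to $f$*. A demand $d$ *fits in $f$* if
$$d(S)\le\sum_{u\in S,\ y\notin S}(f_{u,y}+f_{y,u})\qquad\text{for all }S\subseteq\mathbb V\setminus\{t\}.\tag{3}$$

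Fix a node $v\ne t$. Let $q(s)$ be the expected number of visits to $v$ by a packet starting at $s$, divided by $x_v$. The starting position counts as a visit. Then $q(t)=0$ and $0\le q(s)\le q(v)$. For any link $(v,v')$,
$$\mathrm{load}_{v,v'}(d)=f_{v,v'}\sum_s d_s\,q(s).\tag{4}$$
Conditioning on the first hop gives
$$\sum_y f_{u,y}\,\big(q(u)-q(y)\big)=\mathbf 1[u=v]\qquad\text{for all }u\ne t.\tag{5}$$

Define the *age* of $f$ at $v$ as
$$H_v=\sum_{u\ne t}x_u\,q(u).$$
This is the mean number of routers visited so far, counting repetitions and $v$ itself, by the traffic of $f$ passing through $v$. Summing (5) over $u$ gives $\sum_u r_uq(u)=1$. Hence, when all $r_u$ are positive,
$$H_v\le\max_u\ x_u/r_u.\tag{6}$$

### B. Bound the Contribution of One Level

For $\theta>0$, let $\phi_\theta(z)=\min\{\max\{z-\theta,0\},\theta\}$. This is the part of $z$ lying between $\theta$ and $2\theta$. Let $\Psi(z)=\int_0^z\phi_\theta$. Since $0\le\phi_\theta'\le1$, for all $z_1,z_2\ge0$ we have
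$$\phi_\theta(z_1)(z_1-z_2)-\Psi(z_1)+\Psi(z_2)=\int_{z_2}^{z_1}\big(\phi_\theta(z_1)-\phi_\theta(z)\big)\,dz\ \ge\ \tfrac12\big(\phi_\theta(z_1)-\phi_\theta(z_2)\big)^2 .$$
The inequality follows by inserting the factor $\phi'_\theta(z)$ into the integral.

Write $\delta_{u,y}=\phi_\theta(q(u))-\phi_\theta(q(y))$. Multiply (5) by $\phi_\theta(q(u))$, sum over $u$, and apply this inequality to each link:
$$\theta\ \ge\ \phi_\theta(q(v))\ \ge\ \sum_u r_u\Psi(q(u))+\frac12\sum_{u,y}f_{u,y}\delta_{u,y}^2 .$$
The first sum is nonnegative, so
$$\sum_{u,y}f_{u,y}\delta_{u,y}^2\le2\theta.\tag{7}$$

Now let $d$ fit in $f$. Applying (3) to the sets $\{s:\phi_\theta(q(s))>z\}$ and integrating over $z>0$ gives
$$\sum_s d_s\phi_\theta(q(s))\le\sum_{u,y}f_{u,y}|\delta_{u,y}|.$$
Let $X(\theta)=\sum_{u:\,q(u)>\theta}x_u$. A link with $\delta_{u,y}\neq0$ has an endpoint where $q>\theta$. The inflow at such a node is at most its outflow, so these links carry total flow at most $2X(\theta)$. By the Cauchy–Schwarz inequality and (7),
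$$\sum_s d_s\phi_\theta(q(s))\le2\sqrt{\theta X(\theta)}.\tag{8}$$

### C. Sum over the Levels

Let $d\ne0$ and $H\ge H_v$. Put
$$J=\big\lceil\log(1+H|d|/x_v)\big\rceil,\qquad \theta_i=2^i/|d| .$$
Since $x_vq(v)\le H$, every value of $q$ is at most $\theta_J$. Therefore
$$q(s)\le\theta_0+\sum_{i=0}^{J-1}\phi_{\theta_i}(q(s)).$$
The thresholds below $q(u)$ sum to at most $2q(u)$, so $\sum_i\theta_iX(\theta_i)\le2H$. Adding the bounds (8) and applying Cauchy–Schwarz again yields
$$\sum_s d_sq(s)\le1+2\sum_{i=0}^{J-1}\sqrt{\theta_iX(\theta_i)}\le1+\sqrt{8HJ}.$$
Together with (4), this proves the following.

**Theorem 1:** *Let splitting ratios be tuned to a single-destination flow $f$ as in Sec. III-A, whose age at $v$ is at most $H$. For every demand $d$ that fits in $f$, and every link $(v,v')$,*
$$\mathrm{load}_{v,v'}(d)\le f_{v,v'}\left(1+\sqrt{8H\,\big\lceil\log(1+H|d|/x_v)\big\rceil}\right).$$

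In the language of [1], single-destination PEFT weights tuned to the *necessary capacities* also serve every other demand that those capacities could carry, at a cost of roughly the square root of the hop count.

## IV. LINK WEIGHT COMPUTATION FOR A SINGLE DESTINATION

To apply Theorem 1, we need a flow of small age in which every feasible demand fits. Filling both directions of every link makes all such demands fit. However, packets can then wander for a long time in a region with large internal capacity and a narrow exit. We first remove that excess capacity and then add a drift toward $t$.

### A. Trim the Capacities

We work with arbitrary symmetric positive integer capacities $a$ on the links, to be chosen in Sec. IV-C.

**Lemma 1:** *One can compute in polynomial time symmetric integer capacities $0\le b\le a$ such that:*

1. *every demand to $t$ that is feasible for $a$ is feasible for $b$;*
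2. *the demand $\mathrm{vol}_b(u)/(4N)$, $u\ne t$, is feasible for $b$.*

*Proof:* See Appendix A. ∎

### B. Pad the Flow with Loops

Let $g\le b$ be an acyclic flow carrying the demand in part 2 of Lemma 1. Define
$$f_{u,y}=b_{u,y}+g_{u,y}\quad(u\ne t),\qquad f_{t,y}=0.\tag{9}$$
Away from $t$, the term $b$ consists of loops of length two. The term $g$ is the drift. For this flow,
$$x_u\le2\,\mathrm{vol}_b(u),\qquad r_u=\frac{\mathrm{vol}_b(u)}{4N}+b_{t,u}.$$
By part 1 of Lemma 1, the support of $b$ is connected, and every demand feasible for $a$ fits in $f$. By (6), the age is at most $8N$ at every node.

Apply Theorem 1 to a link $e=(v,v')$ with $v\neq t$ and $b_e>0$, using $f_e\le2b_e$ and $x_v\ge b_e$. Since $\lceil\log(1+8z)\rceil\le5\log(2+z)$ for $z\ge0$, the load is at most $38\,b_e\sqrt{N\log(2+N|d|/b_e)}$. This expression increases with $b_e$, and all other links are unused. Hence, for every link,
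$$\mathrm{load}_e(d)\le38\,a_e\sqrt{N\log(2+N|d|/a_e)}\qquad\text{if $d$ is feasible for $a$.}\tag{10}$$
A packet visits $v$ at most $x_vq(v)\le8N$ times in expectation, so we also have
$$\mathrm{load}_e(d)\le8N|d|\qquad\text{for every }d\ge0.\tag{11}$$

### C. Remove the Dependence on the Capacities

With $a=c$, the logarithm in (10) grows with $U$, because large demands can spill onto small links. A slight bias toward large links removes this dependence. Set
$$\ell(e)=\lfloor\log_N c_e\rfloor,\qquad a_e=2^{\ell(e)}c_e.\tag{12}$$

> **Algorithm 1: Oblivious link weights for destination $t$**
> 1. Compute $a$ by (12).
> 2. Trim $a$ to $b$ by Lemma 1.
> 3. Find the drift $g$ by a maximum-flow computation, and form $f$ by (9).
> 4. Return $w_{u,y}=\ln(x_u/f_{u,y})$ for $u\ne t$.

**Theorem 2:** *For every network with symmetric capacities and every destination $t$, Algorithm 1 runs in polynomial time and returns PEFT weights with $\alpha_t=O(\sqrt{N\log N})$. The implied constant is absolute.*

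*Proof:* The running time follows from Lemma 1. By (2), PEFT uses the ratios tuned to $f$.

Let $d$ be feasible for $c$. For each integer $k$, let $d^k$ be the restriction of $d$ to the sources with $N^k\le d_s<N^{k+1}$. Then $|d^k|\le N^{k+2}$.

We claim that $2^{k-3}d^k$ is feasible for $a$. Take a set $S\not\ni t$ with $d^k(S)>0$, so that $c(\partial S)\ge d^k(S)\ge N^k$. At most $N^2/4$ links leave $S$. Those of capacity below $N^{k-2}$ therefore contribute at most $d^k(S)/4$ to $c(\partial S)$. All the others have $\ell(e)\ge k-2$. Hence $a(\partial S)\ge2^{k-2}\cdot\frac34\,d^k(S)$, which proves the claim.

Fix a link $e$, and write $\ell=\ell(e)$. For $k=\ell+i$ with $i\ge-2$, apply (10) to $2^{k-3}d^k$ and rescale:
$$\mathrm{load}_e(d^k)\le38\cdot2^{3-i}c_e\sqrt{N\log\big(2+2^{i-3}N^{i+3}\big)}\le38\cdot2^{3-i}c_e\sqrt{(i+3)\,N\log 2N}.$$
The sum over $i\ge-2$ is $O(c_e\sqrt{N\log N})$. The remaining sources each send less than $N^{\ell-2}$. By (11), they add at most $8N\cdot N^{\ell-1}\le8c_e$. ∎

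## V. ROUTING TO ALL DESTINATIONS

### A. Sparse Networks

Using Algorithm 1 separately for each destination could multiply its bound by $N$. We instead let nearby destinations share splitting ratios, and finish each delivery along a tree. For a link $e$ of a rooted forest, let $Y_e$ be the set of nodes below $e$.

**Lemma 2:** *For every integer $\beta\ge1$, one can compute in polynomial time a rooted spanning forest, a partition of $\mathbb V$ into $K=O((1+E/\beta)\log2U)$ groups, and for each group $S$ a subtree $T_S$ of the forest containing $S$. Every forest link $e$ satisfies*
$$c(\partial Y_e)\le\beta c_e,\qquad\sum_{S:\ e\in T_S}c(\partial S)\le8\beta c_e.\tag{13}$$

*Proof:* See Appendix B. ∎

A packet for a destination $t$ in group $S$ is forwarded as follows.

- A router on $T_S$ sends it along the tree path to $t$.
- Any other router uses the ratios of Algorithm 1 for the network in which $T_S$ is contracted to one destination. Parallel links are merged, and traffic on a merged link is divided in proportion to capacity.

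Both rules depend only on the router and the destination.

**Theorem 3:** *For every network with symmetric capacities, one can compute in deterministic polynomial time a hop-by-hop routing for all destinations with*
$$\alpha=O\Big(\sqrt{E\log2U}\ (N\log N)^{1/4}\Big).$$
*In particular, $\alpha=O((N\log N)^{3/4})$ if $E=O(N)$ and $U=N^{O(1)}$.*

*Proof:* Let $D$ be feasible, and let $A=O(\sqrt{N\log N})$ be the bound of Theorem 2. For each group $S$, the demand $d_s=\sum_{t\in S}D(s,t)$, $s\notin T_S$, satisfies (1) in the contracted network. The traffic that has not yet reached its tree therefore puts total load at most $KAc_e$ on any link $e$.

Next consider the tree phase on one direction of a forest link $e$. Each packet crosses it at most once in this phase. The traffic sent to a group $S$ from outside $S$ totals at most $c(\partial S)$. By (13), all such traffic contributes at most $8\beta c_e$. A packet whose source and destination are in the same group crosses $e$ only if exactly one of them lies in $Y_e$. These packets contribute at most $c(\partial Y_e)\le\beta c_e$.

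Thus $\alpha\le KA+9\beta$. If $A\log2U\le E$, take $\beta=\lceil\sqrt{EA\log2U}\,\rceil$. Otherwise $\sqrt{EA\log 2U}>E\ge N-1$, and part (a) of Theorem 4 below suffices. ∎

If the advertised link weights are the capacities, each router can compute these ratios on its own. The scheme is then a link-state protocol in the sense of [1, Sec. II-B]. We do not claim that it is PEFT with a single set of weights.

### B. PEFT with One Weight per Link

Two explicit weight settings give guarantees for PEFT itself.

**Theorem 4:** *Consider a network with symmetric capacities and traffic among all pairs.*

*(a) PEFT with weights $w_{u,v}=\ln(\mathrm{vol}_c(u)/c_{u,v})$ has $\alpha\le N-1$.*

*(b) Suppose $\mathrm{vol}_c(u)=\Delta$ for all $u$, and the second largest eigenvalue of the matrix $(c_{u,v}/\Delta)$ is at most $1-\gamma$, where $0<\gamma\le1$. Then PEFT with weights*
$$w_{u,v}=\ln\frac{\Delta}{c_{u,v}}-\ln\Big(1-\frac{\gamma}{4\sqrt N}\Big)$$
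*has $\alpha\le24\sqrt N/\gamma$.*

*Proof:* See Appendix C. ∎

The complete graph with equal capacities satisfies the hypothesis of (b) with $\gamma=1$.

## VI. LOWER BOUNDS

Could other loops do better, and could fewer loops do as well? We examine the two networks behind Table I.

### A. A Single Destination

The *fan* consists of a path on nodes $1,\dots,n$, where $n=N-1\ge2$, and a destination $t$. Each path link has capacity $n$. Each path node is joined to $t$ by a *spoke* of capacity 1. This is the network of [2, Theorem 4], with finite symmetric capacities.

Any one path node can feasibly send $n$ units to $t$. In a loop-free routing, some path node sends everything over its own spoke, so $\alpha_t\ge n$. This is the argument of [2]. Loops let a packet move away from its source, but only by crossing links repeatedly.

**Theorem 5:** *Consider any hop-by-hop routing to $t$ on the fan. Let $m$ be the largest expected number of crossings of a directed path link by one packet, over all sources and path links. Then*
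$$4\alpha_t(1+m)\ge N-1,\qquad\text{and consequently}\qquad\alpha_t\ge\frac{\sqrt N-1}{2}.$$

*Proof:* Let $p(s,u)$ be the probability that a packet from $s$ finishes on the spoke of $u$. Since each single-source demand of $n$ units is feasible,
$$p(s,u)\le\alpha_t/n,\qquad m\le\alpha_t .$$
Consider the directed graph of path links with positive splitting ratio. Let $I$ be a strongly connected component that none of these links leaves. It is an interval of the path, and a packet starting in $I$ stays there until it takes a spoke.

For $i,i+1\in I$, let $h_i^+>0$ be the probability that a packet at $i$ ever reaches $i+1$. Let $h_i^->0$ be the probability that a packet at $i+1$ ever reaches $i$. A packet from $i$ crosses $(i,i+1)$ an expected $h_i^+/(1-h_i^+h_i^-)$ times. This is at most $m$, so
$$h_i^+h_i^-\le\rho^2,\qquad\text{where }\rho=\sqrt{\frac m{1+m}}.$$

Define positive numbers $\nu_i$ on $I$ by $\nu_{i+1}/\nu_i=\sqrt{h_i^+/h_i^-}$, and choose $s\in I$ with $\nu_s$ largest. To reach $u$ from $s$, a packet must pass each intermediate node in turn. The probability that it does so is
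$$\frac{\nu_u}{\nu_s}\prod_{i=\min(s,u)}^{\max(s,u)-1}\sqrt{h_i^+h_i^-}\ \le\ \rho^{|s-u|}.$$
By the Markov property, $p(s,u)\le\rho^{|s-u|}p(u,u)$. Therefore
$$1=\sum_{u\in I}p(s,u)\le\frac{\alpha_t}{n}\cdot\frac{1+\rho}{1-\rho}\le\frac{\alpha_t}{n}\cdot\frac4{1-\rho^2}=\frac{4\alpha_t(1+m)}n.$$
Using $m\le\alpha_t$ gives $(2\alpha_t+1)^2\ge N$. ∎

Thus the exponent in Theorem 2 is best possible, and so is the exponent of $H$ in Theorem 1. Moreover, any routing with ratio $O(\sqrt{N\log N})$ on the fan makes packets from some source cross one link $\Omega(\sqrt{N/\log N})$ times in expectation.

### B. The Complete Graph

**Proposition 1:** *On the complete graph with unit capacities, every hop-by-hop routing has $\alpha\ge\sqrt{N-1}$, and every loop-free one has $\alpha\ge N-1$.*

*Proof:* A demand of $N-1$ between any one pair is feasible. Hence $P^t(u,t)\le\alpha/(N-1)$ for all $u\ne t$. A loop-free routing has $P^t(u,t)=1$ for some $u$, which proves the second claim.

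In general, every packet makes at least $(N-1)/\alpha$ hops in expectation. The matrix with one unit per ordered pair is feasible, and there are as many ordered pairs as directed links. Its average link load is thus at least $(N-1)/\alpha$, and this cannot exceed $\alpha$. ∎

## VII. CONCLUDING REMARKS

Cyclic paths are unnecessary for minimizing link utilization when the traffic matrix is known. When it is unknown, they can improve the worst case by a polynomial factor. For one destination and symmetric capacities, the best ratio that hop-by-hop forwarding can guarantee is $\sqrt N$ up to a factor $O(\sqrt{\log N})$, and PEFT attains it.

These results concern expected link loads. They assume a fresh random choice at every visit, so a fixed hash of the flow identifier would not implement them. They also ignore hop limits, delay and packet reordering. Theorem 5 shows that, on some networks, long trajectories are a necessary price of the gain.

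Two questions remain. Does every symmetric network have a hop-by-hop routing with ratio $N^{1/2+o(1)}$ for all destinations together? If so, can PEFT achieve it with one weight per link?

## APPENDICES

Appendix A gives the trimming procedure, Appendix B constructs the destination groups, and Appendix C analyzes the explicit PEFT weights.

### A. Proof of Lemma 1

Start with $b=a$. A maximum-flow computation either confirms part 2 or finds a set $S\not\ni t$ with
$$\mathrm{vol}_b(S)>4N\kappa,\qquad\text{where }\kappa=b(\partial S).$$
In the second case, we thin the links inside $S$ by the construction of [13]. View each undirected link $e$ inside $S$ as $b_e$ parallel unit links. Remove a maximal spanning forest from this multigraph $\kappa$ times in succession. Let $b'_e$ be the number of removed copies of $e$, and let $b'=b$ on all links not inside $S$.

Consider any division of $S$ into two parts. If some unit link across it was never removed, then each of the $\kappa$ forests crosses it. So across this division, $b'$ retains either all of the capacity or at least $\kappa$.

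*Feasibility is preserved.* Let $d$ be feasible for $b$, and let $Z\not\ni t$. If all capacity between $S\cap Z$ and $S\setminus Z$ is retained, then $b'(\partial Z)=b(\partial Z)\ge d(Z)$. Otherwise,
$$b'(\partial Z)\ \ge\ \kappa+\sum_{u\in Z\setminus S,\ y\notin Z\cup S}b_{u,y}\ \ge\ b(\partial(Z\cup S))\ \ge\ d(Z\cup S)\ \ge\ d(Z).$$
We may therefore replace $b$ by $b'$ and repeat.

*The procedure is polynomial.* Before the step, the undirected links inside $S$ have total capacity $(\mathrm{vol}_b(S)-\kappa)/2>(4N-1)\kappa/2$. Afterward they have at most $(N-2)\kappa$. So some link falls below half of its previous capacity. Capacities are integers and never increase, so this happens at most $1+\log a_e$ times to link $e$. Within a step, the same forest can be removed repeatedly until one of its links is exhausted. The $\kappa$ forests are thus found in at most $E+1$ batches. ∎

### B. Proof of Lemma 2

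Here links are undirected, and ties between capacities are broken by a fixed order. The *size* of a node set is the sum of its degrees in the network, so $\mathbb V$ has size $E$.

*The forest.* Let $T$ be the maximum spanning tree, rooted anywhere. Repeatedly choose a lowest node whose remaining subtree has size above $\beta$, put that node in a set $W$, and delete the subtree. Finally add the root of $T$ to $W$. Then $|W|\le E/\beta+1$, and each component of $T-W$ has size at most $\beta$.

Contract $W$ to one node, and let $F$ be the maximum spanning tree of the resulting multigraph. A link outside $T$ is the smallest on some cycle. After contraction it is a self-loop or still the smallest on a cycle, so $F\subseteq T$. In the original network, $F$ is a spanning forest with one node of $W$ in each tree. Take these nodes as roots.

For $e\in F$, the set $Y_e$ is connected in $T-W$, so its size is at most $\beta$. By the cut property of maximum spanning trees,
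$$\text{every link leaving }Y_e\text{ has capacity at most }c_e.\tag{14}$$
This proves the first inequality in (13).

*The groups.* At each root, greedily pack the subtrees of its children into *bundles* of size at most $2\beta$, so that at most one bundle per root has size below $\beta$. There are at most $E/\beta+|W|$ bundles.

For $u\notin W$, let $\lambda(u)$ be the smallest capacity on the path from $u$ to its root. The nodes of one bundle with $2^i\le\lambda(u)<2^{i+1}$ form a group of *index* $i$. Each root also forms a group by itself. A bundle has at most $\log U+2$ nonempty groups, which gives the bound on $K$. Let $T_S$ be the union of the paths from the nodes of $S$ to their root. If $S$ has index $i$, every link of $T_S$ has capacity at least $2^i$.

We claim that every link $(u,y)$ leaving a group $S$ of index $i$ has capacity below $2^{i+1}$. Let $e$ be a smallest link on the root path of $u$.

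- If $y\notin Y_e$, then (14) gives $c_{u,y}\le c_e<2^{i+1}$.
- If $y\in Y_e$, then $y$ is in the same bundle and $\lambda(y)\le c_e$. As $y\notin S$, its root path contains a link $e'$ with $c_{e'}<2^i$. This link is not on the root path of $u$, so $u\notin Y_{e'}$. Then (14) gives $c_{u,y}<2^i$.

Hence $c(\partial S)\le2\beta\cdot2^{i+1}$. A forest link $e$ lies in $T_S$ only if $S$ belongs to the bundle containing $Y_e$ and its index satisfies $2^i\le c_e$. Summing over these indices proves the second inequality in (13). ∎

### C. Proof of Theorem 4

*Part (a).* By (2), for every destination, PEFT is the random walk with conductances $c$. Let $R$ denote effective resistance. We use three standard facts [15], [16]:

- $R$ is a metric.
- The sum of $c_{x,y}R(x,y)$ over undirected links is $N-1$.
- A walk from $s$, stopped at $t$, crosses $(u,v)$ an expected $c_{u,v}\psi(s,t)$ times, where $\psi(s,t)=\tfrac12\big(R(s,t)+R(u,t)-R(s,u)\big)$.

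For fixed $u$, the function $\psi$ is nonnegative and satisfies the directed triangle inequality. Also $\psi(x,y)+\psi(y,x)=R(x,y)$. Decompose a flow carrying a feasible $D$ into paths, and apply the triangle inequality along each path. Summing over directed links,
$$\sum_{s,t}D(s,t)\psi(s,t)\le\sum_{(x,y)}c_{x,y}\psi(x,y)=N-1.$$

*Part (b).* Let $P=(c_{u,v}/\Delta)$, $\tau=4\sqrt N/\gamma$ and $z=1-1/\tau\ge1/2$. Then $e^{-w}=zP$ entrywise. Let $M=(I-zP)^{-1}$. Its entry $M(s,t)$ is the sum of $e^{-p}$ over all walks from $s$ to $t$, including those that visit $t$ several times.

Draw such a walk with probability proportional to $e^{-p}$, and cut it at its first arrival at $t$. The result is a PEFT path, because every such path has the same total continuation factor $M(t,t)$. Cutting only removes crossings, so
$$\mathrm{load}_{u,v}(D)\le\sum_{s,t}D(s,t)\,\frac{M(s,u)\,zP(u,v)\,M(v,t)}{M(s,t)}.\tag{15}$$

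To bound the denominator, write
$$M=\int_0^\infty e^{-\sigma/\tau}\,e^{-\sigma z(I-P)}\,d\sigma .$$
The entries of the matrix exponential are nonnegative, and by the spectral assumption they are at least $1/N-e^{-\sigma z\gamma}$. For $\sigma\ge\tau$ we have $\sigma z\gamma\ge2\sqrt N\ge\ln2N$. Hence $M(s,t)\ge\tau/(2eN)$.

The symmetric matrix $M$ has eigenvalue $\tau$ on constant vectors, and its other eigenvalues lie in $(0,1/\gamma]$. Each row therefore has squared Euclidean norm at most $\tau^2/N+1/\gamma^2=17/\gamma^2$. A feasible $D$ has all row and column sums at most $\Delta$, so its operator norm is at most $\Delta$. Substituting into (15),
$$\mathrm{load}_{u,v}(D)\le\frac{c_{u,v}}{\Delta}\cdot\frac{2eN}{\tau}\cdot\Delta\cdot\frac{17}{\gamma^2}=\frac{17e}{2}\cdot\frac{\sqrt N}{\gamma}\,c_{u,v}\le\frac{24\sqrt N}{\gamma}\,c_{u,v}.\qquad∎$$
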